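\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\rank}{\mathrm{rank}\,}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\N}{\mathbb{N}}
\newcommand{\pK}{\stackrel{K}{\prec}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Sparse partial majorization, catalysis and the R\'enyi entropies of states with degenerate spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many of the inequalities defining the majorization of a state $\sigma$ by a given finite rank state $\rho$ have to be verified to obtain the main consequences of majorization with no error. The inequalities may be chosen depending on $\rho$, but not on $\sigma$.

We show that catalytic majorization follows from an explicit set of at most $(2+o(1))\ln g/\ln\ln g$ inequalities per nonzero eigenvalue of $\rho$ of multiplicity $g$. For each fixed order $\alpha\in(0,+\infty)$, the number of inequalities needed to compare the R\'enyi entropies equals the number of distinct nonzero eigenvalues of a mixed state $\rho$, up to a factor depending only on $\alpha$.

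For $L$ copies of a qubit state which is neither pure nor maximally mixed, the minimal numbers are $2^L-1$ for majorization, $(1+o(1))L^2/\ln L$ for catalytic majorization and $\Theta(L)$ for each of these entropies.
\end{abstract}

\tableofcontents

\section{Introduction}

A quantum state $\sigma$ is \emph{majorized} by a state $\rho$, written $\sigma\prec\rho$, if
\begin{equation}\label{maj}
\sum_{i=1}^k q_i\le\sum_{i=1}^k p_i
\end{equation}
for all $k\in\N$, where $p_1\ge p_2\ge\dots$ and $q_1\ge q_2\ge\dots$ are the eigenvalues of $\rho$ and $\sigma$. In this case $f(\sigma)\ge f(\rho)$ for every Schur concave function $f$, in particular for the R\'enyi entropies $R_\alpha$ and the von Neumann entropy $R_1$. By Nielsen's theorem \cite{N}, for finite rank states this relation holds exactly when a purification of $\sigma$ can be converted into a purification of $\rho$ by local operations and classical communication (LOCC).

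Conversion with a catalyst \cite{JP} corresponds to the weaker relation of \emph{catalytic majorization}. We write $\sigma\prec_c\rho$ if $\sigma\otimes\tau\prec\rho\otimes\tau$ for some finite rank state $\tau$.

Shirokov \cite{S1,S2} studied \emph{$m$-partial majorization}, in which (\ref{maj}) is known only for $k\le m$. In \cite{S2} he bounded $f(\rho)-f(\sigma)$ in terms of the spectrum of $\rho$. He also introduced the $\varepsilon$-sufficient majorization rank of $\rho$, which counts how many of the first inequalities control the entropy with relative error $\varepsilon$.

This suggests the following question. If $\rho$ is known and we may choose \emph{which} inequalities to verify, how many are needed to reach a conclusion with \emph{no error}? For $K\subset\N$ write $\sigma\pK\rho$ if (\ref{maj}) holds for all $k\in K$. Let $N_\prec(\rho)$, $N_c(\rho)$ and $N_\alpha(\rho)$ be the minimal cardinalities of a set $K$ such that, for every state $\sigma$, the relation $\sigma\pK\rho$ implies, respectively,
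$$
\sigma\prec\rho,\qquad \sigma\prec_c\rho,\qquad R_\alpha(\sigma)\ge R_\alpha(\rho).
$$
Clearly $N_\alpha\le N_c\le N_\prec$. If $\rho$ has rank $n$ and its nonzero eigenvalues are simple, all three numbers equal $n-1$, as one sees by moving a small weight from $p_{k+1}$ to $p_k$. So the question concerns degenerate spectra, such as those of tensor powers. It is well known that degeneracy of $\sigma$ makes most of the inequalities redundant. Here nothing is assumed about $\sigma$.

In Section 3 we show that degeneracy of $\rho$, apart from that of its largest eigenvalue, makes none of the inequalities redundant. We then obtain an estimate in which a violation of (\ref{maj}) is compensated by the slack that it forces in the neighbouring inequalities.

In Section 4 we prove the two main theorems. Let $\rho$ have $r$ distinct nonzero eigenvalues, with multiplicities $g_1,\dots,g_r$. Theorem \ref{cat} gives
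$$
N_c(\rho)\le\sum_{j=1}^r\nu(g_j),\qquad \nu(g)\le(2+o(1))\frac{\ln g}{\ln\ln g},
$$
together with lower bounds valid when neighbouring eigenvalues are comparable. Theorem \ref{ren} gives
$$
\lfloor r/2\rfloor\le N_\alpha(\rho)\le C_\alpha r,\qquad 0<\alpha<+\infty,
$$
for every finite rank state, with no dependence on the multiplicities or on the eigenvalues.

In Section 5 we find the exact asymptotics of $N_c$ for two families of states with nonuniform spectrum: a fixed state accompanied by many maximally mixed qubits, and tensor powers of a qubit state. Section 6 contains concluding remarks.

We rely on the characterization of catalytic majorization by Turgut \cite{T} and Klimesh \cite{Kl}, which involves a continuum of inequalities. Sufficient conditions of other kinds are given in \cite{PP} (higher order convexity) and in \cite{E} (finitely many polynomial inequalities depending on the pair of states). Daftuar and Klimesh \cite[Lemma 4]{DK} showed that catalysis tolerates sufficiently small perturbations of a majorized state whose extreme eigenvalues lie strictly between those of $\rho$. In Theorem \ref{cat} the omitted inequalities are fixed in advance, and no smallness of their violation is assumed. The idea that a crossing of Lorenz curves can be offset by a surplus elsewhere comes from the theory of income inequality \cite{SF,DH}. There the compensation is a hypothesis on variances, while here it is forced by the choice of $K$.

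\section{Preliminaries}

All states act on an infinite-dimensional separable Hilbert space. Throughout, $\rho$ has finite rank $n\ge2$ and distinct nonzero eigenvalues $\lambda_1>\dots>\lambda_r$ with multiplicities $g_1,\dots,g_r$. Put $n_j=g_1+\dots+g_j$ and $n_0=0$. The interval $(n_{j-1},n_j]$ is called the $j$-th \emph{block}.

We treat the spectra as step functions $p(z)=p_{\lceil z\rceil}$ and $q(z)=q_{\lceil z\rceil}$ on $(0,+\infty)$ and set
$$
G(z)=\int_0^z(p-q).
$$
Inequality (\ref{maj}) means that $G(k)\ge0$. The function $G$ is linear between integers, convex on each block, and concave wherever $q$ is constant.

The R\'enyi entropy is $R_\alpha(\rho)=(1-\alpha)^{-1}\ln\Tr\rho^\alpha$, with $R_1(\rho)=-\Tr\rho\ln\rho$. For real $\alpha$ put
$$
\phi_\alpha(z)=\frac{z^\alpha}{\alpha(\alpha-1)}\quad(\alpha\ne0,1),\qquad \phi_0(z)=-\ln z,\qquad\phi_1(z)=z\ln z,
$$
so that $\phi_\alpha''(z)=z^{\alpha-2}$. For a state $\sigma$ of finite rank $n'\ge n$ let
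$$
\Delta_\alpha=\sum_{i=1}^{n'}\bigl(\phi_\alpha(p_i)-\phi_\alpha(q_i)\bigr).
$$
If $\alpha>0$, then $R_\alpha(\sigma)\ge R_\alpha(\rho)$ is equivalent to $\Delta_\alpha\ge0$. If $\alpha\le0$ and $n'>n$, then $\Delta_\alpha=+\infty$. The Turgut--Klimesh theorem (\cite[Theorem 1]{T}, \cite{Kl}) states that, for such a state $\sigma$ with spectrum different from that of $\rho$,
\begin{equation}\label{TK}
\sigma\prec_c\rho\quad\Longleftrightarrow\quad\Delta_\alpha>0\ \text{ for all }\alpha\in\mathbb{R}.
\end{equation}

We call $\sigma$ \emph{admissible} if $n\le\rank\sigma<+\infty$ and $G(n_j)\ge0$ for all $j$.\smallskip

\textbf{Note:} If $K$ contains $n_1,\dots,n_r$ and $n-1$, then it suffices to prove the implications defining $N_c$ and $N_\alpha$ for admissible states. Indeed, $G(n-1)\ge0$ gives $q_n>0$. An infinite tail $q_{n+1},q_{n+2},\dots$ can be repacked into finitely many entries equal to $q_n$ and one smaller remainder. The resulting state majorizes $\sigma$ and satisfies the same inequalities (\ref{maj}).

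\section{Violations of majorization and their compensation}

We first show that majorization itself cannot be verified sparsely.

\begin{proposition}\label{full}
If $r\ge2$ then $N_\prec(\rho)=n-g_1$.
\end{proposition}

\emph{Proof.} The inequality with $k=1$ implies those with $k\le g_1$, and those with $k\ge n$ are trivial. So the set $\{1\}\cup\{g_1+1,\dots,n-1\}$ suffices.

Let $g_1<k<n$ and let $s>0$ be small. Decrease each of the first $g_1$ eigenvalues by $s(k-1-g_1)/g_1$. Increase $p_i$ by $s$ for $g_1<i\le k$, decrease $p_i$ by $s$ for $k<i\le n$, and put $q_{n+1}=(n-k-1)s$. The resulting state violates only the $k$-th inequality. For $k=1$ use the spectrum $(p_1+s,\,p_2-s,\dots,p_n-s,\,(n-2)s)$. $\Box$\smallskip

Let $\sigma$ be admissible and $n'=\rank\sigma$. A component $I=(x,y)$ of the set $\{G<0\}$ is called a \emph{violation interval}. It contains an integer and lies in one block, say the $j$-th. Each block contains at most one such interval. We attach to $I$ the numbers
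$$
\lambda=\lambda_j,\qquad h=y-x,\qquad \ell_-=x-n_{j-1},\qquad\ell_+=n_j-y,
$$
$$
u=q(x+0),\qquad v=q(y-0),\qquad v'=(\lambda+v)/2.
$$
Then $u>\lambda>v>0$. For $\phi=\phi_\alpha$ put
$$
D(a,b)=\phi(a)-\phi(b)-\phi'(b)(a-b),\qquad
J=\frac{(\lambda-v)\phi(u)+(u-\lambda)\phi(v)}{u-v}-\phi(\lambda).
$$
Both main theorems rest on the following proposition.

\begin{proposition}\label{tool}
Let $\sigma$ be admissible, and let $\alpha>0$ or $n'=n$. Then
\begin{equation}\label{ta}
\Delta_\alpha\ge\sum_I\bigl[\ell_-D(\lambda,u)+\ell_+D(\lambda,v)-hJ\bigr],
\end{equation}
where the sum is over the violation intervals.

For each $I$ there are intervals $A_-=[x',x]$ and $A_+=[y,y']$ in $[0,n']$, possibly of zero length, such that
$$
\int_{A_-}(p-u)=\int_{A_+}(p-v')=0,
$$
$p\ge u$ to the left of $A_-$, and $p\le v'$ to the right of $A_+$. With these intervals,
\begin{equation}\label{tb}
\Delta_\alpha\ge\sum_I\left[\frac12\int_{A_-}D(p,u)+\frac12\int_{A_+}D(p,v')-hJ\right].
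\end{equation}
\end{proposition}

\emph{Proof.} On $I$ the function $q$ takes values in $[v,u]$ and has mean $\lambda$. By convexity, $\int_I(\phi(q)-\phi(p))\le hJ$.

The rest of $[0,n']$ consists of closed intervals $E$ on which $G\ge0$, with $G=0$ at their ends. Lemma \ref{kar} below gives $\int_E(\phi(p)-\phi(q))\ge\int_ED(p,q)$. In the block containing $I$ we have $q\ge u$ to the left of $I$ and $q\le v$ to the right of $I$. Since $D(\lambda,b)$ grows as $b$ moves away from $\lambda$, we obtain (\ref{ta}).

The function $F(z)=\int_y^z(p-v')$, $z\ge y$, is concave. It satisfies $F\le G$, because $q\le v'$ there. Hence $\{F>0\}$ is an interval $(y,y')$, possibly empty, contained in the interval $E$ starting at $y$. We have $F(y')=0$, and $p\le v'$ beyond $y'$. Let $\tilde p$ be equal to $v'$ on $A_+=[y,y']$ and to $p$ on the rest of $E$. Lemma \ref{kar} applies to $\tilde p$, so
$$
\int_E(\phi(p)-\phi(q))\ge\int_{A_+}(\phi(p)-\phi(v'))=\int_{A_+}D(p,v').
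$$
The interval $A_-$ is obtained in the same way from the function $\int_z^x(u-p)\le G(z)$, $z\le x$. Each $E$ is adjacent to at most two violation intervals, which gives (\ref{tb}). $\Box$\smallskip

The lemma just used is the classical proof of Karamata's inequality \cite{MOA} with the remainder retained.

\begin{lemma}\label{kar}
Let $E=[a,b]\subseteq[0,n']$. Let $\tilde p$ be a step function with values in the domain of $\phi$ such that $H(z)=\int_a^z(\tilde p-q)$ is nonnegative on $E$ and $H(b)=0$. Then
$$
\int_E(\phi(\tilde p)-\phi(q))\ge\int_ED(\tilde p,q)\ge0 .
$$
\end{lemma}

\emph{Proof.} The difference of the two integrals is
$$
\int_E\phi'(q)H'=\sum_{k\in\N,\ a<k<b}H(k)\bigl(\phi'(q_k)-\phi'(q_{k+1})\bigr)\ge0.\quad\Box
$$

\section{Main theorems}

\subsection{Catalytic majorization}

For an integer $g\ge2$ define
\begin{equation}\label{grid}
x_0=1,\qquad x_{i+1}=x_i+\max\left\{1,\left\lfloor\frac{x_i}{2}\ln\frac{g}{x_i}\right\rfloor\right\},
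\end{equation}
and stop at the first term that is at least $g/2$. Let $X(g)$ consist of $g$ and of all the numbers $x_i$ and $g-x_i$. Put $X(1)=\{1\}$ and $\nu(g)=|X(g)|$. For example,
$$
X(100)=\{1,3,8,18,33,49,51,67,82,92,97,99,100\}.
$$

Let $C\ge2$ be an integer. The $j$-th block is called \emph{$C$-regular} if $1<j<r$ and, for both $i=j\pm1$,
$$
\lambda_j/C\le\lambda_i\le C\lambda_j,\qquad|\lambda_i-\lambda_j|\ge\lambda_j/C,\qquad g_i\ge g_j/C .
$$

\begin{theorem}\label{cat}
Let $\rho$ be a state of finite rank $n\ge2$.

{\rm A)} If $K=\bigcup_{j}\,(n_{j-1}+X(g_j))$, then $\sigma\pK\rho$ implies $\sigma\prec_c\rho$ for every state $\sigma$. This set depends only on the multiplicities, and
\begin{equation}\label{nu}
\nu(g)\le(2+o(1))\frac{\ln g}{\ln\ln g}\qquad\text{as }g\to+\infty .
\end{equation}

{\rm B)} Let $K$ be any set for which $\sigma\pK\rho$ implies $\sigma\prec_c\rho$. Let $C\ge2$ be an integer and $B=1+12C^3\lceil C\ln n\rceil$. Then the number of points of $K$ in the $j$-th block is at least
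\begin{itemize}
\item[\rm (i)] $2\lfloor\log_B(g_j/2)\rfloor$, if this block is $C$-regular;
\item[\rm (ii)] $\lfloor\log_B\min\{g_{j-1},g_j\}\rfloor$, if $j\ge2$ and $\lambda_{j-1}\le C\lambda_j$.
\end{itemize}
\end{theorem}

\emph{Proof.} A) By the Note in Section 2 we may assume that $\sigma$ is admissible. If there are no violation intervals then $\sigma\prec\rho$. Otherwise consider one of them, $(x,y)$, with positions measured from the beginning of its block of length $g$.

This interval contains an integer but no point of $X(g)$. So, up to reflection of the block, it lies in some $(x_i,x_{i+1})$ with $x_{i+1}\ge x_i+2$. The function $z(1+\frac12\ln(g/z))$ increases on $(0,g]$, and therefore
$$
y\le x\left(1+\tfrac12\ln(g/x)\right)\le\sqrt{gx}.
$$
The first inequality gives $h\le x\ln(g/x)$. The second gives
$$
(g-y)\ln\frac{g}{g-y}\ge\frac{(g-y)y}{g}\ge y-x .
$$
Thus $h\le\ell_\pm\ln(g/\ell_\pm)$ for both signs, a property unchanged by reflection. By Lemma \ref{pow} below, every term in (\ref{ta}) is positive for every real $\alpha$. Hence $\sigma\prec_c\rho$ by (\ref{TK}).

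To prove (\ref{nu}), put $T=\ln g/(\ln\ln g)^2$. While $\ln(g/x_i)\ge T$ we have $x_{i+1}\ge Tx_i/2$, so there are at most $1+\ln g/\ln(T/2)$ such steps. Every step of (\ref{grid}) multiplies $x_i$ by at least $1+\frac14\ln2$, so only $O(T)$ further steps remain.\smallskip

B) Write $\lambda=\lambda_j$ and $g=g_j$. Choose a block adjacent to the $j$-th one: either of the two in case (i), and the $(j-1)$-th in case (ii). Call it the near block, and let $\mu$ and $m$ be its eigenvalue and multiplicity. Measure positions in the $j$-th block from the near block.

Let $x\in\N$ and $y=Bx$. Assume that $y\le g/2$ in case (i) and that $y\le\min\{m,g\}$ in case (ii). We show that $K$ has a point strictly between the positions $x$ and $y$. Both bounds then follow by taking $x=1,B,B^2,\dots$

Put $k=4x\lceil C\ln n\rceil$ and $h=y-x=3C^3k$. In both cases $k\le m$. Replace the entries of the near block, and the first $x+k$ entries of the $j$-th block, by
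$$
w=\frac{m\mu+x\lambda}{m+x}.
$$
Note that $|w-\lambda|\le C\lambda$. We complete the spectrum of $\sigma$ as follows.

In case (i), replace the remaining entries of the $j$-th block and all entries of its other neighbour by the common value $w'$ that preserves the trace. Let $b$ be the number of these entries lying beyond the position $y$, and let $\bar w$ be their original mean. Then
$$
(h-k+b)(w'-\bar w)=(h-k)(\lambda-\bar w)-k(w-\lambda).
$$
The numbers $\lambda-\bar w$ and $w-\lambda$ have the same sign. Regularity gives $|\lambda-\bar w|\ge\lambda/(C(C+1))$, while $h-k\ge C^2(C+1)k$. So $w'$ lies between $\bar w$ and $\lambda$. The new spectrum is therefore non-increasing and has $n$ positive entries, and $G=b|w'-\bar w|\ge0$ at the position $y$.

In case (ii), spread all the remaining weight over at least $n$ equal entries $w'\le\lambda/2$. At the position $y$ we have $G=(h-k)(\lambda-w')-k(w-\lambda)\ge0$.

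In both cases $G$ vanishes at the position $x$ and outside the modified range. Since $G$ is concave where $q$ is constant, it can be negative only between the positions $x$ and $y$.

Now choose $\alpha$ with $(\mu/\lambda)^\alpha=n$. Since $n\ge B>C$, we have $|\alpha|>1$. The $\alpha$-th powers of the replaced entries of $\rho$ sum to at most $m\mu^\alpha+n\lambda^\alpha=(m+1)\mu^\alpha$. On the other hand,
$$
|\alpha|\left|\frac w\mu-1\right|\le\frac xm\cdot\frac{|\lambda/\mu-1|}{|\ln(\lambda/\mu)|}\,\ln n\le\frac{Cx\ln n}{m}\le\frac{k}{4m}.
$$
By Bernoulli's inequality, the $\alpha$-th powers of the new entries sum to at least
$$
(m+k)\left(1-\frac k{4m}\right)\mu^\alpha\ge\left(m+\frac k2\right)\mu^\alpha\ge(m+2)\mu^\alpha .
$$
Thus $\Delta_\alpha<0$ and $\sigma\not\prec_c\rho$. So $K$ must contain a point at which $G<0$. $\Box$

\begin{lemma}\label{pow}
Let $u>\lambda>v>0$, let $h,\ell_\pm>0$, and put $g=\ell_-+h+\ell_+$. The quantity $\mathcal E=\ell_-D(\lambda,u)+\ell_+D(\lambda,v)-hJ$, computed for $\phi=\phi_\alpha$, is positive in each of the following cases:
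\begin{itemize}
\item[\rm a)] $\alpha\le2$ and $h\le\ell_+\ln(g/\ell_+)$;
\item[\rm b)] $\alpha\ge-1$ and $h\le\ell_-\ln(g/\ell_-)$.
\end{itemize}
\end{lemma}

\emph{Proof.} Let $T_u$ and $T_v$ be the tangents to $\phi$ at $u$ and $v$, and let $T_{uv}$ be the secant through these two points. Then
$$
\mathcal E=g\phi(\lambda)-\ell_-T_u(\lambda)-\ell_+T_v(\lambda)-hT_{uv}(\lambda).
$$
This expression is linear in $\phi$ and vanishes on affine functions.

a) The expansion of $z^{\alpha-2}$ in powers of $u-z$ has nonnegative coefficients and converges uniformly on $[v,u]$. So it suffices to treat $\phi(z)=\bigl(\frac{u-z}{u-v}\bigr)^k$ with $k\ge2$. Put $\theta=\frac{u-\lambda}{u-v}$ and $U=1+\frac{h}{k\ell_+}$. Then $U^k<e^{h/\ell_+}\le g/\ell_+$. By Bernoulli's inequality,
$$
g\theta^k>\ell_+(U\theta)^k\ge\ell_+\bigl(1+k(U\theta-1)\bigr)=\ell_+\bigl(1-k(1-\theta)\bigr)+h\theta .
$$
Since $T_u=0$, $T_v(\lambda)=1-k(1-\theta)$ and $T_{uv}(\lambda)=\theta$, this says that $\mathcal E>0$.

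b) By homogeneity we may take $\lambda=1$. The transformation $\phi(z)\mapsto z\phi(1/z)$ maps $\phi_\alpha$ to $\phi_{1-\alpha}$ and preserves values at $1$. It maps the tangents and the secant at $u,v$ to those at $1/u,1/v$. So $\mathcal E$ is unchanged when $(\alpha,u,v,\ell_-,\ell_+)$ is replaced by $(1-\alpha,1/v,1/u,\ell_+,\ell_-)$, and case a) applies. $\Box$

\subsection{A R\'enyi entropy of fixed order}

The lower bounds in Theorem \ref{cat} use orders $\alpha$ with $|\alpha|$ growing with the rank. For a fixed order the multiplicities play no role at all.

\begin{theorem}\label{ren}
For each $\alpha\in(0,+\infty)$ there is a constant $C_\alpha$ such that
$$
\lfloor r/2\rfloor\le N_\alpha(\rho)\le C_\alpha\,r
$$
for every finite rank state $\rho$ with $r$ distinct nonzero eigenvalues.
\end{theorem}

\textbf{Note:} The set $K$ constructed below depends on $\alpha$ and on the eigenvalues of $\rho$. The same set serves for the Tsallis entropy of order $\alpha$, which is an increasing function of $R_\alpha$.\smallskip

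\emph{Proof.} Suppose that $K$ has no point in $(n_{j-1},n_{j+1})$. Moving a small weight from $p_{n_{j+1}}$ to $p_{n_{j-1}+1}$ gives a state $\sigma\pK\rho$ with smaller entropy. Taking $j=1,3,5,\dots$ proves the lower bound.

For the upper bound we divide the violation intervals that can contribute a negative term to (\ref{tb}) into $O(r)$ classes. We then show that each class is met by a bounded number of integers.

Let $M$ be a large integer depending only on $\alpha$. The signs $\lesssim$ and $\gtrsim$ denote inequalities up to positive factors that depend on $\alpha$ but not on $M$. Let $K_0$ consist of $n-1$ and of the positive integers obtained by rounding up and down the numbers
$$
n_{j-1}+\frac{i\,g_j}{2M+1},\qquad 1\le i\le 2M+1,\quad 1\le j\le r.
$$
Consider all admissible states satisfying (\ref{maj}) on $K_0$. Call a violation interval of such a state, taken together with its data $u,v$, \emph{dangerous} if its term in (\ref{tb}) is negative.

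A dangerous interval has $h\le g_j/(2M+1)$. So on at least one of its sides the remaining part of its block has length at least $Mh$. Choose such a side and call it \emph{long}. Call the other side \emph{short}.\smallskip

\emph{Step 1: normalization.} Define
$$
\psi(z)=\int_0^z(1+\tau)^{\alpha-2}d\tau,\qquad\bar\psi(z)=\min\{z,\psi(z)\},\qquad d(\xi,s)=\int_s^\xi(\psi(\tau)-\psi(s))\,d\tau .
$$
For $\alpha\le2$ the function $\psi$ is concave and $\bar\psi=\psi$. For $\alpha\ge2$ it is convex and $\bar\psi(z)=z$. Put $a=\max\{1,\lceil\alpha-1\rceil\}$. In both cases, for $k\ge1$,
\begin{equation}\label{psi}
\psi(kz)\le k^a\psi(z),\qquad\text{and}\qquad \psi(z)\ge\psi(s)/k\ \Rightarrow\ z\ge\bar\psi(s)/k .
\end{equation}
Define $\theta(s)$ by $\psi(\theta(s))=\psi(s)/2$, so that $\theta(s)\ge\bar\psi(s)/2$. Then
\begin{align}
d(\xi,s)&\gtrsim\theta(s)\psi(s)&&\text{if }\ \xi\le\theta(s),\label{d1}\\
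d(\xi,s)&\gtrsim\xi\,\psi(\xi)&&\text{if }\ \psi(\xi)\ge2\psi(s).\label{d2}
\end{align}
Indeed, by (\ref{psi}) we have $\psi\le\frac34\psi(s)$ on $[\theta(s),(3/2)^{1/a}\theta(s)]$, and $\psi\ge\frac34\psi(\xi)$ on $[(3/4)^{1/a}\xi,\xi]$.

Given a dangerous interval, let $\Lambda$ be the power of $2$ with $\Lambda/2\le\lambda<\Lambda$. Put
$$
\xi(z)=\frac{|p(z)-\lambda|}{\Lambda},\qquad s_-=\frac{u-\lambda}\Lambda,\qquad s_+=\frac{\lambda-v'}\Lambda\le\frac12 .
$$
On $A_-$ we have $D(p,u)\gtrsim\Lambda^\alpha d(\xi,s_-)$, because $\phi''(\lambda+\Lambda\tau)\gtrsim\Lambda^{\alpha-2}\psi'(\tau)$. On $A_+$ we have $\xi\le1$, and the half of the segment from $v'$ to $p$ adjacent to $v'$ lies in $[\Lambda/8,\Lambda]$. So Taylor's formula gives $D(p,v')\gtrsim\Lambda^\alpha(\xi-s_+)^2\gtrsim\Lambda^\alpha d(\xi,s_+)$.

In terms of the second divided difference, $J=(u-\lambda)(\lambda-v)\,\phi[v,\lambda,u]$. Since $\phi''$ is monotone, $\phi[v,\lambda,u]$ is at most the larger of its values at $v=0$ and $v=\lambda$. Hence
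$$
J\le\max\{1/\alpha,1\}\,(\lambda-v)\bigl(\phi'(u)-\phi'(\lambda)\bigr)\lesssim\Lambda^\alpha\psi(s_-)\psi(s_+).
$$

Rename the pairs $(A_\pm,s_\pm)$ as $(A,s)$ on the short side and $(A',t)$ on the long side. Since the interval is dangerous,
\begin{equation}\label{dang}
\int_Ad(\xi,s)+\int_{A'}d(\xi,t)\lesssim h\,\psi(s)\psi(t).
\end{equation}
By Proposition \ref{tool}, $\int_A(\xi-s)=0$, and $A$ contains all points of the short side at which $\xi<s$. The same holds for $(A',t)$ on the long side.\smallskip

\emph{Step 2: the long side.} First, $t\le1$. This is clear if the long side is the right one. Otherwise $s\le1$. Since $\xi=0$ on a part of $A'$ of length $Mh$, (\ref{d1}) and (\ref{dang}) give $M\bar\psi(t)\lesssim1$. So $t\le1$ for large $M$.

Let $\delta$ be the least value of $\xi$ on the long side that is at least $t/2$. It exists because $\xi$ has mean $t$ on $A'$. Let $Z\ge Mh$ be the length of the part of the long side where $\xi<\delta$, or equivalently where $\xi<t/2$. We claim that
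\begin{equation}\label{long}
\int_{A'}d(\xi,t)\gtrsim Z\,t\min\{\delta,1\}.
\end{equation}
If $\delta\le2t$, this holds because $d(\xi,t)\gtrsim t^2$ for $\xi<t/2$. If $\delta>2t$, we use
$$
\int_{A'}(\xi-t)_+=\int_{A'}(t-\xi)_+\ge Zt/2 .
$$
Wherever $\xi>t$ we have $\xi\ge\min\{\delta,2\}\ge2t$. The ratio $d(\xi,t)/(\xi-t)$ increases with $\xi$, so at these points it is $\gtrsim\min\{\delta,1\}$. This proves (\ref{long}).

By (\ref{dang}) and (\ref{long}), $Z\min\{\delta,1\}\lesssim h\psi(s)$. If the long side is the left one, then $s\le1$, and so $\delta\le1/2$ for large $M$. If it is the right one, then $\Lambda\delta\le\lambda$ by definition. Thus $\Lambda\delta\le\lambda$ and $\delta<1$ in both cases. Since $\psi(t)\lesssim\delta$, we obtain
\begin{equation}\label{two}
Z\delta\lesssim h\psi(s),\qquad\int_Ad(\xi,s)\lesssim h\delta\psi(s).
\end{equation}

Put $\kappa=\bar\psi(s)/\delta$. Then $\psi(s)$ equals either $\kappa\delta$ or $\psi(\kappa\delta)$, so $\psi(s)\lesssim\max\{1,\kappa\}^a\delta$. Hence $M\le Z/h\lesssim\max\{1,\kappa\}^a$. By the choice of $M$ we can therefore make $\kappa$ exceed any prescribed constant for all dangerous intervals, and
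\begin{equation}\label{kap}
Z\lesssim\kappa^ah .
\end{equation}

\emph{Step 3: the classes.} The \emph{class} of a dangerous interval consists of three items:
\begin{itemize}
\item the direction of its long side;
\item the integer $m$ with $2^m\le\Lambda\delta<2^{m+1}$;
\item the dyadic interval $[k2^m,(k+1)2^m)$ containing $\lambda$.
\end{itemize}
Here $k\ge1$, since $\Lambda\delta\le\lambda$. So all members of a class have the same $\Lambda$.

There are at most $24r$ classes. This is a one-dimensional form of the counting of well-separated pairs \cite{CK}. The points $0,\lambda_r,\dots,\lambda_1$ bound $r$ gaps. Choose one member of each class. Its number $\Lambda\delta$ is the length of a segment joining $\lambda$ to another of these points, in the direction determined by the long side. Give each gap $\gamma$ in this segment the weight $2^{-m}|\gamma|$. Each class distributes total weight at least $1$. A gap $\gamma$ receives weight only when $2^{m+1}>|\gamma|$, and for each such $m$ from at most three classes of each direction. So it receives at most $6\cdot4=24$ in total.\smallskip

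\emph{Step 4: no class contains $a+1$ pairwise disjoint intervals.} Suppose that $I_0,\dots,I_a$ are such intervals, numbered in the direction of the long side. We mark their data by the corresponding index. The numbers $\delta_i$ agree up to a factor $2$. Let $\Lambda e_i$ be the distance between the values of $p$ on $I_0$ and on $I_i$. Then $e_i<\min\{\delta_0,\delta_i\}$. In particular $\xi_0<\delta_0$ on the block of $I_a$, and hence
\begin{equation}\label{ZM}
Z_0\ge Mh_a .
\end{equation}
Let $W$ be the part of the short side of $I_0$ where $\xi_0\le\theta(s_0)$. By (\ref{d1}) and (\ref{two}),
\begin{equation}\label{W}
|W|\,\theta(s_0)\lesssim h_0\delta_0 .
\end{equation}

Fix $i\ge1$. Let $Y$ be the union of $I_0$ and the stretch between $I_0$ and $I_i$. Then $|Y|\ge\max\{h_0,h_{i-1}\}$. On $Y$ we have $\xi_i\le e_i$, and on the short side of $I_0$ we have $\xi_i=\xi_0+e_i$. Since $\kappa_i\ge2$, we have $e_i\le\min\{\theta(s_i),s_i/2\}$. In particular $Y\subseteq A_i$. We claim that
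\begin{equation}\label{key}
\int_{A_i}d(\xi_i,s_i)\gtrsim|Y|\,\psi(s_i)\,\bar\psi(s_0).
\end{equation}

If $\psi(s_i)\ge\psi(s_0)/4$, then $\theta(s_i)\ge\bar\psi(s_0)/8$ by (\ref{psi}). So (\ref{key}) follows by applying (\ref{d1}) on $Y$.

Let $\psi(s_i)<\psi(s_0)/4$. We have
$$
\int_{A_i}(\xi_i-s_i)_+=\int_{A_i}(s_i-\xi_i)_+\ge|Y|s_i/2 .
$$
The set $W$ contributes at most $|W|\theta(s_0)$ to the first integral. By (\ref{W}) this is at most $|Y|s_i/4$, because $s_i\ge\kappa_i\delta_i$ and $\kappa_i$ is large. At every other point of $A_i$ with $\xi_i>s_i$ we have $\xi_i>\theta(s_0)$, so that $\psi(\xi_i)\ge\psi(s_0)/2\ge2\psi(s_i)$. By (\ref{d2}), the left side of (\ref{key}) is $\gtrsim|Y|s_i\psi(s_0)$.

Finally, $s_i\psi(s_0)\ge\psi(s_i)\bar\psi(s_0)$. For concave $\psi$ this holds because $s_i\ge\psi(s_i)$, and for convex $\psi$ because $s_i<s_0$. This proves (\ref{key}).

Comparing (\ref{key}) with (\ref{two}) gives $h_i\gtrsim\kappa_0h_{i-1}$ for $i=1,\dots,a$. With (\ref{kap}) and (\ref{ZM}) we get
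$$
h_a\gtrsim\kappa_0^ah_0\gtrsim Z_0\ge Mh_a,
$$
which is impossible for large $M$.\smallskip

\emph{Step 5: the set $K$.} Replace each dangerous interval by the nonempty set of integers it contains. A class cannot yield $2a+1$ pairwise disjoint such sets, since every second of them would give $a+1$ disjoint intervals. Repeatedly select the smallest right endpoint among the sets not yet met. This produces at most $2a$ integers meeting every member of the class.

Let $K$ be the union of $K_0$ and of these integers over all classes. Then $|K|\le(4M+3+48a)\,r$. If $\sigma$ is admissible and $\sigma\pK\rho$, then its violation intervals avoid $K$, so none of them is dangerous. By (\ref{tb}), $\Delta_\alpha\ge0$. The Note in Section 2 extends the conclusion to all states $\sigma$. $\Box$

\section{Application to entanglement transformations}

Let $\rho$ be the reduced state of a bipartite pure target state. Then $N_\prec(\rho)$ and $N_c(\rho)$ are the numbers of Nielsen's inequalities that guarantee an exact deterministic LOCC conversion into this target, without and with a catalyst. We first consider a fixed target accompanied by $L$ maximally entangled pairs of qubits.

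\begin{corollary}\label{ebit}
Let $\omega$ be a finite rank state with $r\ge2$ distinct nonzero eigenvalues, and let $\rho_L=\omega\otimes(I_2/2)^{\otimes L}$. Then, as $L\to+\infty$,
$$
N_\prec(\rho_L)=\Theta(2^L),\qquad N_c(\rho_L)=(2r-3+o(1))\frac{L}{\log_2L},
$$
while $N_\alpha(\rho_L)\le C_\alpha r$ for all $L$ and each $\alpha\in(0,+\infty)$.
\end{corollary}

\emph{Proof.} The claims about $N_\prec$ and $N_\alpha$ follow from Proposition \ref{full} and Theorem \ref{ren}. In Theorem \ref{cat}B, case (i) applies to the $r-2$ inner blocks and case (ii) to the last block, with $C$ independent of $L$. Since $\ln g_j\sim L\ln2$ and $\ln B\sim\ln L$, this gives the lower bound on $N_c$.

For the upper bound we thin out the set in Theorem \ref{cat}A. In the first block keep only $1$ and $g_1$. No violation can then occur there. In the last block, of length $g$, replace the points $g-x_i$ by the numbers $g(1-2^{-2^i})$, $i\ge0$, rounded up and down. There are $O(\ln\ln g)$ of these, and they include $g-1$.

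A violation interval $(x,y)$ in the right half of this block satisfies $g-y\ge(g-x)^2/g$. So $h\le x(g-x)/g\le x\ln(g/x)$. Thus case b) of Lemma \ref{pow} applies throughout the last block, and it covers all $\alpha>0$. The orders $\alpha\le0$ matter only if $\rank\sigma=n$. In that case $G(n-1)\ge0=G(n)$, and by convexity the last block has no violation. $\Box$\smallskip

Next we consider many copies of one target.

\begin{corollary}\label{tens}
Let $\alpha\in(0,+\infty)$ be fixed and let $L\to+\infty$.

{\rm A)} If $\omega$ is a qubit state which is neither pure nor maximally mixed, then
$$
N_\prec(\omega^{\otimes L})=2^L-1,\qquad N_c(\omega^{\otimes L})=(1+o(1))\frac{L^2}{\ln L},\qquad N_\alpha(\omega^{\otimes L})=\Theta(L).
$$

{\rm B)} Let $\omega$ be a finite rank state with distinct nonzero eigenvalues $\mu_1>\dots>\mu_d$, $d\ge2$. Assume that for each $L$ the products $\mu_1^{k_1}\cdots\mu_d^{k_d}$ with $k_1+\dots+k_d=L$ are pairwise distinct. Then
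$$
N_c(\omega^{\otimes L})=\Theta(L^d/\ln L),\qquad N_\alpha(\omega^{\otimes L})=\Theta(L^{d-1}).
$$
\end{corollary}

\emph{Proof.} By Proposition \ref{full} and Theorem \ref{ren}, only the claims about $N_c$ need proof.

A) The multiplicities are $\binom Li$, $0\le i\le L$. Fix $\varepsilon>0$. The blocks with $\varepsilon\le i/L\le1-\varepsilon$ are $C$-regular, with $C$ independent of $L$. For them $\ln\binom Li\sim L\,h_2(i/L)$ uniformly, where $h_2(z)=-z\ln z-(1-z)\ln(1-z)$. So both bounds of Theorem \ref{cat} give $(2+o(1))L\,h_2(i/L)/\ln L$ points in such a block. The other blocks add $O(\varepsilon L^2/\ln L)$ to the upper bound. It remains to let $\varepsilon\to0$ and to use $\int_0^1h_2=1/2$.

B) There are $\binom{L+d-1}{d-1}$ blocks, each with $\ln g_j=O(L)$. This gives the upper bound. Consecutive distinct eigenvalues have ratio at most $\mu_1/\mu_d$. For small $\varepsilon$ and large $L$, at least three quarters of the blocks have $k_1,k_2\ge\varepsilon L$, and hence multiplicity at least $2^{\varepsilon L}$. So $\min\{g_{j-1},g_j\}\ge2^{\varepsilon L}$ for a fixed proportion of the indices $j$, and Theorem \ref{cat}B(ii) gives the lower bound. $\Box$\smallskip

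\textbf{Note:} The free choice of the indices is essential. In case A with $L\ge2$, the $m$-partial majorization of \cite{S1,S2} implies the entropy inequality only if $m\ge2^L-L$. For smaller $m$ one can move a small weight from $p_{2^L-1}$ to the equal eigenvalue $p_{2^L-L}$.

\section{Concluding remarks}

For a finite rank state, majorization requires one inequality for each nonzero eigenvalue below the largest, counted with multiplicity (Proposition \ref{full}). A R\'enyi entropy of fixed positive finite order requires, on average, a bounded number for each distinct eigenvalue (Theorem \ref{ren}). Catalytic majorization requires at most $(2+o(1))\ln g/\ln\ln g$ for an eigenvalue of multiplicity $g$ (Theorem \ref{cat}), and Corollary \ref{tens}A shows that the constant $2$ cannot be lowered. All the arguments involve only spectra. They apply without change to probability distributions on $\N$, provided that the majorizing distribution has finite support.

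We have not optimized $C_\alpha$ or estimated the size of the catalyst. The lower bounds on $N_c$ assume comparable neighbouring eigenvalues, and the order of $N_c(\rho)$ for an arbitrary spectrum is not determined here.

\end{document}
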